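# SECOND ORDER RIGIDITY OF POSTERIOR DISTRIBUTIONS AND BOOTSTRAP TECHNIQUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which bootstrap a prior can generate beyond the first order. For smooth functions of means of bounded variables, and for data drawn from the Bayesian model, we prove that under every prior a one-term Edgeworth expansion of the posterior, if it exists, must have the skewness of Rubin's bootstrap. Consequently no prior reproduces Efron's bootstrap with error $o_P(n^{-1/2})$ where the influence function is skewed, and we find the sharp constant for the discrepancy. We also show that the expansion does exist for a nondegenerate vector of means with finite moments, provided the predictive and sample means differ by $O(1/n)$ in expectation. The posterior of these means then agrees, up to $o(n^{-1/2})$ in total variation, with their law under a Dirichlet process centred at the predictive distribution.

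*Key words and phrases:* Bayesian bootstrap, Dirichlet process, Edgeworth expansion, exchangeability, predictive distribution, Stein's method.

## 1. Introduction

Bootstrap distributions are often read as posterior distributions. Muliere and Secchi (1996) asked whether some prior makes this reading correct, either for the scheme of Efron (1979) or for that of Rubin (1981). They found that exact agreement at every sample size forces all the observations to coincide. This answer does not distinguish between the two schemes, and it leaves the asymptotic question open.

At first order, a Dirichlet prior generates both schemes (Lo (1987)). At second order, the Dirichlet posterior of a mean is matched by Rubin's scheme and not by Efron's, whose skewness is half as large (Weng (1989); see also Hjort (1991) and Lo (1993)). These comparisons fix the prior. They do not tell us whether another prior could remove the factor two.

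We show that this factor is a consequence of exchangeability alone. Consider a smooth function of means of bounded variables, with data drawn from the Bayesian model. If the posterior is within $O_P(n^{-1/2})$ of the usual normal approximation, its only possible limiting skewness coefficient is Rubin's (Theorem 2.1). The error of Efron's bootstrap in the posterior probabilities of intervals therefore admits no asymptotic bound smaller than
$$\frac{|\gamma|}{3e\sqrt{2\pi n}},$$
where $\gamma$ is the skewness of the influence function. The constant is sharp (Theorem 2.2). Nothing is assumed about the prior.

Muliere and Secchi also proposed a resampling plan which simulates a Dirichlet process centred at the predictive distribution, and they justified it for Dirichlet priors. We show that the same process is second order correct for many other priors. For a nondegenerate vector of means with finite moments of all orders, it suffices that the predictive and sample means differ by $O(1/n)$ in expectation (Theorem 3.1). For logistic Gaussian priors and sufficiently regular linear functionals, the conclusion holds along every data sequence on which the posterior is consistent at a positive density (Theorem 3.2).

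Posterior expansions are well developed for regular parametric models with smooth prior densities (Johnson (1970), Kolassa and Kuffner (2020), Durante *et al.* (2024)). For nonconjugate nonparametric priors, the closest results we know give a normal limit (Rivoirard and Rousseau (2012), Castillo and Rousseau (2015)) or bound the distance from it (Yang *et al.* (2015), Rosa (2026)), without identifying the skewness term.

Section 2 contains the results for arbitrary priors, Section 3 the predictive approximation, and Section 4 three examples.

Throughout, $\{X_n\}$ is an exchangeable sequence of real random variables, i.i.d. given the random distribution $F$. Events belong to the $\sigma$-field of $\{X_n\}$. Unless stated otherwise, probabilities refer to the law of $\{X_n\}$ determined by the prior. We write $F_n$ for the empirical distribution, $E_n$ for expectation given $X_1,\dots,X_n$, and $P_n=E_nF$ for the predictive distribution. We put $Gh=\int h\,dG$, and $\mathcal D(\alpha)$ is the Dirichlet process with parameter $\alpha$. The variable $Z$ is standard normal and independent of everything else, with distribution function $\Phi$ and density $\varphi$. A limit holds *on $A$* if it holds after multiplication by $1_A$. Finally,
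$$d(\mu,\nu)=\sup\{|\mu(I)-\nu(I)|: I\text{ an interval}\}.$$

## 2. Bootstrap and posterior skewness under an arbitrary prior

Let $\theta(F)=u(Fh)$, where $h:\Re\to\Re^q$ is bounded and Borel, and $u\in C^\infty(\Re^q)$. Put $y=Fh$, $\Sigma=\mathrm{Cov}_F(h)$ and $\sigma^2(F)=\nabla u(y)\cdot\Sigma\nabla u(y)$. When $\sigma=\sigma(F)>0$, define
$$\xi=\nabla u(y)/\sigma,\qquad B=\nabla^2u(y)/\sigma,\qquad v=\Sigma\xi,$$
$$\gamma=F\big[\{\xi\cdot(h-y)\}^3\big],\qquad \beta=v\cdot Bv,\qquad \kappa=2\gamma+3\beta .$$
A subscript $n$ on $y$, $\xi$ or $B$ means that $F$ is replaced by $F_n$.

Let $\mu_n$ be the posterior law of
$$T_n=\sqrt n\,\{\theta(F)-\theta(F_n)\}/\sigma(F_n),$$
with the denominator set to one when it vanishes. Efron's and Rubin's approximations $\mu_n^E$ and $\mu_n^R$ replace $F$ by a random weighting of $X_1,\dots,X_n$. Efron's weights are multinomial frequencies. Rubin's are proportional to independent unit exponentials $V_i$.

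We shall consider events on which
$$\sqrt n\,\sup_g|\mu_ng-Eg(Z)|=O_P(1)\quad\text{for every }R>0, \tag{2.1}$$
where the supremum is over the 1-Lipschitz functions vanishing outside $[-R,R]$. This is a weak form of the Berry–Esseen rate.

To separate skewness from location and scale, let $\mathcal T$ be the class of $\psi\in C_c^\infty(\Re)$ with $E[Z^j\psi(Z)]=0$ for $j=0,1,2$, and put $\tau(\psi)=E[Z^3\psi(Z)]/6$. The following computation is classical.

LEMMA 2.1. *On $\{\sigma(F)>0\}$ both bootstrap laws satisfy* (2.1), *and for $\psi\in\mathcal T$, almost surely,*
$$\sqrt n\,\mu_n^E\psi\to(\kappa-\gamma)\tau(\psi),\qquad \sqrt n\,\mu_n^R\psi\to\kappa\,\tau(\psi).$$

PROOF. Let $S=\sum x_i$ be a sum of independent centred variables with $ES^2=1$. Its Wasserstein distance from $Z$ is $O(\sum E|x_i|^3)$, and (Barbour (1986))
$$E\psi(S)=E\psi(Z)+\tfrac16ES^3\,E\psi'''(Z)+O\big(\textstyle\sum Ex_i^4\big).$$
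Let $Y^*$ be $\sqrt n$ times the difference between the resampled and the sample mean of $h$. The bootstrap variable is
$$\xi_n\cdot Y^*+\frac{Y^*\cdot B_nY^*}{2\sqrt n}+O(|Y^*|^3/n).$$
For Efron's scheme this gives (2.1). The linear term contributes $\gamma\tau(\psi)$ to the limit. By the central limit theorem and $E\psi'(Z)=0$, the quadratic term contributes $\beta E[Z^2\psi'(Z)]/2=3\beta\tau(\psi)$.

For Rubin's scheme, $\bar VY^*=n^{-1/2}\sum(V_i-1)(h(X_i)-y_n)$, where $\bar V$ is the average of the $V_i$. The linear contribution doubles because $E(V_i-1)^3=2$. Division by $\bar V$ adds nothing to the limit, since $\sqrt n(\bar V-1)$ is centred and asymptotically independent of this sum. □

The posterior has no such representation. Nevertheless it can have only one of these limits.

THEOREM 2.1. *Let the prior be arbitrary, and suppose that* (2.1) *holds on an event $A\subset\{\sigma(F)>0\}$. Let $\psi\in\mathcal T$ and let $\rho$ be a real random variable. If*
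$$\sqrt n\,\mu_n\psi\ge\rho+o_P(1)\quad\text{on }A,$$
*then $\rho\le\kappa\,\tau(\psi)$ almost surely on $A$. In particular, if $\sqrt n\,\mu_n\psi$ converges in probability on $A$, its limit is $\kappa\,\tau(\psi)$.*

The idea is that the deviation from Rubin's expansion must be stationary under Gaussian shifts of the test function, whereas a wrong skewness would make it drift. We compute one expectation by conditioning first on the data and then on $F$, a device familiar from Bickel and Ghosh (1990). The difficulty is that the samples on which the posterior behaves badly may have probability far larger than $n^{-1/2}$. Step 4 below deals with them.

PROOF.

*Step 1. Localization.* Suppose that the conclusion fails. After shrinking $A$, we have $P(A)>0$ and constants $\sigma_0>0$ and $c'<c$ such that
$$\sigma(F)>3\sigma_0,\qquad \kappa\tau(\psi)\le c',\qquad \rho\ge c\qquad\text{on }A.$$

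Append to $h$ the pairwise products of its coordinates, so that $\sigma^2$ is a smooth function of $y$. In all denominators, replace $\sigma$ by a smooth positive function of $y$ which agrees with it where $\sigma>\sigma_0$. On $A$ this changes only finitely many $\mu_n$. Now $\xi,B,v,\gamma,\beta$ are bounded.

Let $\ell$ be the gradient at $y$ of the logarithm of the modified $\sigma$. Where $\sigma(F)>\sigma_0$,
$$\xi\cdot v=1,\qquad \ell\cdot v=\beta+\gamma/2. \tag{2.2}$$
For the second identity, differentiate $\sigma^2$ at $t=0$ along $\{1+t\,\xi\cdot(h-y)\}F$. The mean of $h$ on this path is $y+tv$, and the derivative is $\sigma^2(2\beta+\gamma)$.

Put $Y_n=\sqrt n(y-y_n)$. All its moments are bounded in $n$, and $|T_n|\le C|Y_n|$. With $r=\lfloor N^{1/4}\rfloor$, define
$$a_N=P(A\mid X_1,\dots,X_r)\,1\{\sigma(F_r)>2\sigma_0\},\qquad \langle W_n\rangle=\frac1N\sum_{n=N}^{2N-1}E[a_NW_n].$$
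Then $a_N\to1_A$ in $L^2$. By Hoeffding's inequality, the event $\{a_N>0,\ \sigma(F)\le\sigma_0\}$ has probability at most $Ce^{-r/C}$. All the quantities averaged below are bounded by powers of $N$, so we may use (2.2) inside $\langle\cdot\rangle$.

*Step 2. Posterior independence.* Let $K=I-v\xi^\top$ and $Y_n^\perp=KY_n$. Let $g$ and $p$ be continuous functions of polynomial growth, and let $\alpha(F)$ be a continuous function of finitely many moments of $h$. We claim that
$$E_n\big[\alpha(F)\,p(Y_n^\perp)\{g(T_n)-Eg(Z)\}\big]\to0\quad\text{in }L^1\text{ on }A. \tag{2.3}$$

If $W_n$ is bounded in $L^2$ and tends to zero in probability on $A$, then $E_nW_n\to0$ in $L^1$ on $A$, because $E_n1_A\to1_A$ in $L^2$. Thus $\alpha(F)$ can be replaced by $\alpha(F_n)$ and taken outside $E_n$.

Put $Y'=n^{-1/2}\sum_{n<i\le2n}(y-h(X_i))$, and let $K_n$ be $K$ evaluated at $F_n$. The vector $K_n(Y_n-Y')$ is a function of $X_1,\dots,X_{2n}$. By (2.1), $\mu_{2n}$ converges weakly to the standard normal law, in probability on $A$. Conditioning on $2n$ observations therefore gives, for all $w\in\Re^q$ and $t\in\Re$,
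$$E_n\Big[e^{iw\cdot K_n(Y_n-Y')}\big(e^{it\sqrt2\,T_{2n}}-e^{-t^2}\big)\Big]\to0\quad\text{in }L^1\text{ on }A.$$

Here we may replace $K_n$ by $K$, and $\sqrt2\,T_{2n}$ by $T_n+\xi\cdot Y'$. Given $F$ and the first $n$ observations, $\xi\cdot Y'$ and $KY'$ are asymptotically normal and independent, since $K\Sigma\xi=0$. Integrate out $Y'$ and remove the positive factor $\exp\{-(t^2+w\cdot K\Sigma K^\top w)/2\}$. This leaves
$$E_n\big[e^{iw\cdot Y_n^\perp}(e^{itT_n}-e^{-t^2/2})\big]\to0\quad\text{in }L^1\text{ on }A.$$
Fourier inversion gives (2.3) for $g,p\in C_c^\infty$, and the moment bounds give the general case.

*Step 3. The effect of one observation.* Fix $f\in C_c^\infty(\Re)$ with
$$Ef(Z)=E[Zf(Z)]=0. \tag{2.4}$$
Write $T=T_n$, $Y=Y_n$ and $U=y-h(X_{n+1})$. Let $O^*(x)$ denote a term bounded by $Cx(1+|Y|)^C$. Since $y_{n+1}-y_n=(Y/\sqrt n-U)/(n+1)$, Taylor's formula gives
$$\begin{aligned}
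\xi_n\cdot Y&=T-Y\cdot BY/(2\sqrt n)+O^*(n^{-1}),\\
\xi_n&=\xi-\{BY-(\ell\cdot Y)\xi\}/\sqrt n+O^*(n^{-1}),\\
T_{n+1}-T&=\xi_n\cdot U/\sqrt n+(\ell\cdot U-\tfrac12)T/n+O^*(n^{-3/2}).
\end{aligned}\tag{2.5}$$

Let $E'$ denote expectation given $F,X_1,\dots,X_n$. Under $E'$ the vector $U$ is centred with covariance $\Sigma$, and $E'(\xi\cdot U)^3=-\gamma$. Hence, where (2.2) holds,
$$E'f(T_{n+1})=f(T)+\frac{f''(T)-Tf'(T)}{2n}+O^*(n^{-3/2}), \tag{2.6}$$
$$\begin{aligned}nE'[f(T_{n+1})\,\xi_n\cdot U]={}&\sqrt n f'(T)+\{2(\ell-Bv)\cdot Y+(\ell\cdot v)T\}f'(T)\\&-\tfrac12\gamma f''(T)+O^*(n^{-1/2}).\end{aligned} \tag{2.7}$$

*Step 4. A remainder estimate.* Put $M_n=\mu_nf$, $\Lambda_n=\sqrt nM_n$ and $\Delta_n=\Lambda_{n+1}-\Lambda_n$. By (2.6), $\sqrt nE_n\Delta_n$ equals
$$\tfrac12E_n[f(T)+f''(T)-Tf'(T)]$$
up to an error whose absolute value has average $O(N^{-1/2})$. The function in brackets has Gaussian mean zero, so (2.3) gives $\langle\sqrt n\,|E_n\Delta_n|\rangle\to0$.

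Let $\Psi$ be smooth with $\Psi'$ compactly supported, and put
$$e_n=\Psi(\Lambda_{n+1})-\Psi(\Lambda_n)-\Psi'(\Lambda_n)\Delta_n .$$
We bound $e_n$ as one bounds the local time of a martingale. Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''=|\Psi''|$. It is convex, nonnegative and Lipschitz, and
$$|e_n|\le\Gamma(\Lambda_{n+1})-\Gamma(\Lambda_n)-\Gamma'(\Lambda_n)\Delta_n .$$
The first two terms telescope. Since $E[a_N|M_{2N}|]\to0$,
$$\sum_{n=N}^{2N-1}E[a_N|e_n|]\le C\sqrt N\,E[a_N|M_{2N}|]+C\sum_{n=N}^{2N-1}E[a_N|E_n\Delta_n|]=o(\sqrt N).$$
Thus
$$\langle\sqrt n\,|e_n|\rangle\to0. \tag{2.8}$$

*Step 5. The basic identity.* By (2.3) and (2.5), $E_n[\xi_n\cdot Y_n]\to0$ in $L^1$ on $A$. Therefore
$$\langle\Psi(\Lambda_{n+1})\,\xi_{n+1}\cdot Y_{n+1}\rangle\to0.$$
Expand $Y_{n+1}$ as a sum over the observations. The first $r$ terms contribute $O(r/\sqrt N)$. The others contribute equally, because $\Lambda_{n+1}$ and $\xi_{n+1}$ are symmetric functions of the sample. Also $\xi_{n+1}-\xi_n=O(1/n)$. It follows that
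$$\big\langle n(n+1)^{-1/2}\,\Psi(\Lambda_{n+1})\,\xi_n\cdot U\big\rangle\to0.$$
Using $E_nU=0$ and (2.8), we obtain
$$\big\langle\Psi'(\Lambda_n)\,nE_n[M_{n+1}\,\xi_n\cdot U]\big\rangle\to0. \tag{2.9}$$

Let $m_n=E_ny$. Conditioning on $n+1$ observations gives
$$E_n[M_{n+1}U]=E_n[f(T_{n+1})(m_n-h(X_{n+1}))]+E_n[(M_{n+1}-E_nM_{n+1})(m_{n+1}-m_n)].$$
The $M_n$ are bounded, and (2.5) gives $E|E_nM_{n+1}-M_n|\le C/n$. Summing over $N\le n<2N$,
$$\sum E(M_{n+1}-E_nM_{n+1})^2=\sum\{EM_{n+1}^2-E(E_nM_{n+1})^2\}\le C,$$
while $\sum E|m_{n+1}-m_n|^2\le E|y-y_N|^2\le C/N$. By the Cauchy–Schwarz inequality, the second term of the decomposition contributes $O(N^{-1/2})$ to (2.9).

For the first term, note that $m_n-h(X_{n+1})=U-(Y-E_nY)/\sqrt n$. Put $\mathcal Af(t)=tf(t)-f'(t)$. By (2.5)–(2.7), and again up to an average absolute error $O(N^{-1/2})$,
$$nE_n[f(T_{n+1})\,\xi_n\cdot(m_n-h(X_{n+1}))]=-\sqrt n\,\mu_n(\mathcal Af)+\Lambda_nE_n[\xi_n\cdot Y]+E_nQ,$$
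where
$$Q=\{2(\ell-Bv)\cdot Y+(\ell\cdot v)T\}f'(T)-\tfrac12\gamma f''(T)+\tfrac12(Y\cdot BY)f(T).$$
The middle term is negligible in (2.9), because $x\Psi'(x)$ is bounded.

In $Q$, substitute $Y=Tv+Y_n^\perp+O^*(n^{-1/2})$ and apply (2.3). Every term containing $Y_n^\perp$ acquires a factor $Ef(Z)$, $Ef'(Z)$ or $E[Zf(Z)]$, and these vanish by (2.4). Moreover,
$$Ef''(Z)=E[Zf'(Z)]=E[Z^2f(Z)]=2\tau(\mathcal Af).$$
By (2.2), the limit of $E_nQ$ on $A$ is therefore
$$2\big(3\ell\cdot v-2\beta-\tfrac12\gamma+\tfrac12\beta\big)\tau(\mathcal Af)=\kappa\,\tau(\mathcal Af).$$
We have proved that
$$\big\langle\Psi'(\sqrt n\,\mu_nf)\,\{\sqrt n\,\mu_n(\mathcal Af)-\kappa\,\tau(\mathcal Af)\}\big\rangle\to0. \tag{2.10}$$
The same estimates bound the left side, uniformly in $N$, by a constant which depends on $f$ only through its support and finitely many of its derivatives.

*Step 6. Conclusion.* Take $f(t)=-\varphi(t)^{-1}\int_{-\infty}^t\psi\varphi$. Then $f\in C_c^\infty$, $\mathcal Af=\psi$, and (2.4) holds. For $g\in\{f,\psi\}$ and $0\le s\le1$, put
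$$g_s(t)=g(t-s)e^{st-s^2/2}.$$
We have $\partial_sg_s=\mathcal A(g_s)=(\mathcal Ag)_s$ and $E[Z^jg_s(Z)]=E[(Z+s)^jg(Z)]$. So $g_s$ satisfies (2.4), $\tau(\mathcal Af_s)=\tau(\psi)$, and $\tau(\mathcal A\psi_s)=0$.

Let $\mathbb P_N$ be the law under which $n$ is uniform on $\{N,\dots,2N-1\}$ and the data are drawn independently of $n$ from $P(\cdot\mid A)$. Write $\Lambda(g)=\sqrt n\,\mu_ng$. Apply (2.10) to $g_s$ and integrate over $0\le s\le S$. The resulting integrands are bounded, so $a_N$ can be replaced by $1_A$. We get
$$\mathbb E_N[\Psi(\Lambda(g_S))-\Psi(\Lambda(g))]=\int_0^S\mathbb E_N[\kappa\,\tau(\mathcal Ag)\,\Psi'(\Lambda(g_s))]\,ds+o(1). \tag{2.11}$$

First take $g=\psi$, for which the integral vanishes. Choose $\Psi\ge0$ equal to one below $c-2\epsilon$ and to zero above $c-\epsilon$. The hypothesis then gives $\mathbb P_N\{\Lambda(\psi_s)\le c-2\epsilon\}\to0$ for every $s$ and every $\epsilon>0$. By (2.1), the variable $W=\sup_s\{|\Lambda(f_s)|+|\Lambda(\psi_s)|\}$ is tight under $\mathbb P_N$. Hence
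$$\Lambda(f_1)-\Lambda(f)=\int_0^1\Lambda(\psi_s)\,ds\ge c+o_{\mathbb P_N}(1).$$

Now take $g=f$ and $S=1$, with $0\le\Psi'\le1$ and $\Psi'=1$ on $[-b-|c|,\,b+|c|]$. Then (2.11) yields
$$c-|c|\,\mathbb P_N(W>b)\le c'+|c'|\,\mathbb P_N(W>b)+o(1).$$
Letting $N\to\infty$ and then $b\to\infty$ gives $c\le c'$, a contradiction. The last assertion follows by applying the first to $\psi$ and $-\psi$. □

*Remark* 2.1. Suppose that $\mu_n(-\infty,t]=\Phi(t)+n^{-1/2}\omega(t)+o_P(n^{-1/2})$ uniformly in $t$ on $A\subset\{\sigma(F)>0\}$, for some random continuous function $\omega$. Theorem 2.1 determines $\int\omega\psi'$ for every $\psi\in\mathcal T$. Since $\omega$ vanishes at infinity, it follows that
$$\omega(t)=-\{b_0+b_1t+\kappa(t^2-1)/6\}\varphi(t)$$
for some random $b_0$ and $b_1$. Every such expansion is thus Rubin's, up to location and scale.

THEOREM 2.2. *Let the prior be arbitrary, and let $\rho$ be a real random variable. If*
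$$\sqrt n\,d(\mu_n,\mu_n^E)\le\rho+o_P(1)$$
*on an event $A\subset\{\sigma(F)>0\}$, then*
$$\rho\ge\frac{|\gamma|}{3e\sqrt{2\pi}}\quad\text{almost surely on }A.$$
*The constant cannot be increased. The bound persists if Efron's variable $T^*$ is replaced by $(1+c_n/\sqrt n)T^*+b_n/\sqrt n$, for any statistics $b_n,c_n=O_P(1)$.*

PROOF. The corrections preserve (2.1). They also preserve the limit in Lemma 2.1, in probability, because $E\psi'(Z)=E[Z\psi'(Z)]=0$ for $\psi\in\mathcal T$.

For a compactly supported Lipschitz function $g$, integration by parts and $\int g'=0$ give
$$|\mu g-\nu g|\le\tfrac12\|g'\|_1\,d(\mu,\nu).$$
Hence $\mu_n$ satisfies (2.1) on $A$, and there
$$\sqrt n\,\mu_n\psi\ge(\kappa-\gamma)\tau(\psi)-\tfrac12\rho\|\psi'\|_1+o_P(1).$$
Theorem 2.1, applied to $\pm\psi$, gives $\rho\ge2|\gamma\tau(\psi)|/\|\psi'\|_1$.

Take $\psi$ odd, with $\psi'$ a symmetric mollification of
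$$\delta_{\sqrt2}+\delta_{-\sqrt2}-\lambda\delta_0-(1-\lambda/2)(\delta_R+\delta_{-R}).$$
Choose $\lambda$ so that $E\psi'(Z)=0$, which makes $\psi\in\mathcal T$. Let $R\to\infty$ and let the mollifier shrink. Then $\lambda\to2/e$, $\|\psi'\|_1=4$, and
$$6\tau(\psi)=E[Z^2\psi'(Z)]\to4\varphi(\sqrt2)=4/(e\sqrt{2\pi}).$$
This proves the bound. Its sharpness is shown in Example 4.1. □

*Remark* 2.2. Consider the set of distributions with $\sigma>0$ and $\gamma\ne0$ at which $d(\mu_n,\mu_n^E)=o_P(n^{-1/2})$ under i.i.d. sampling. Taking $\rho=0$ shows that this set has prior probability zero, whatever the prior. By Example 4.2, it need not be empty.

## 3. A predictive bootstrap technique

The plan of Muliere and Secchi draws many values from the predictive distribution and gives them normalized Gamma weights. It can be run with any predictive distribution $P_n$. With total mass $n$, its limit as the number of draws grows is a random distribution $G_n$ with conditional law $\mathcal D(nP_n)$. We now compare this limit with the posterior.

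In this section $h:\Re\to\Re^q$ may be unbounded. Let $k$ be the vector of the monomials of degree one, two and three in the coordinates of $h$. Call $g$ a *smooth functional* if $g(G)=g_0(Gk)$ with $g_0\in C_c^\infty$, and put
$$\partial_ig(G)=\mathrm{Cov}_G\big(h_i,\ \nabla g_0(Gk)\cdot k\big).$$
This is the derivative of $g$ under exponential tilting by $h_i$.

Let $\Pi$ be the law of a random distribution $G$. Assume that $h$ has all moments under the mean distribution $\bar\Pi$, and define
$$\varepsilon(\Pi,n)=\max_i\sup_{|g|\le1}\big|\Pi[\partial_ig-n(Gh_i-\bar\Pi h_i)g]\big|,$$
where $g$ ranges over the smooth functionals. This measures how far $\Pi$ is from satisfying the integration by parts formula of $\mathcal D(n\bar\Pi)$, for which see Handa (2002). It can be bounded using predictive means alone.

LEMMA 3.1. *Let $\{X'_j\}$ be exchangeable with prior $\Pi$, and put*
$$D'_r=(n+r)E[h(X'_{r+1})\mid X'_1,\dots,X'_r]-n\bar\Pi h-\sum_{j\le r}h(X'_j).$$
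*Then $\varepsilon(\Pi,n)\le\sup_rE|D'_r|$. In particular, $\varepsilon(\mathcal D(n\bar\Pi),n)=0$.*

PROOF. Let $F'_r$ be the empirical distribution of $X'_1,\dots,X'_r$. Then
$$E[g(F'_r)D'_r]=nE[g(F'_r)(Gh-\bar\Pi h)]-rE[\{g(F'_r)-g(G)\}(F'_rh-Gh)].$$
As $r\to\infty$, the first term tends to $n\Pi[(Gh-\bar\Pi h)g]$. By Taylor's formula, the subtracted term is $\Pi[\partial g]+O(r^{-1/2})$. This proves the bound. For the Dirichlet process, $D'_r=0$ by the urn formula of Blackwell and MacQueen (1973). □

The next lemma turns this bound into an expansion. Rosa (2026) combines integration by parts, a smooth cutoff and Stein's equation to bound the error of a normal approximation. We apply Stein's equation twice. The first application shows that the random covariance matters only through its regression on $Gh$, and the second identifies the skewness term.

LEMMA 3.2. *Let $\Pi_n$ be laws as above, and put $\Sigma_n=\mathrm{Cov}_{\bar\Pi_n}(h)$ and $\varepsilon_n=\varepsilon(\Pi_n,n)$. Suppose that $\bar\Pi_n|h|^8$, $\Sigma_n^{-1}$ and $\varepsilon_n$ are bounded for large $n$, and that*
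$$\Pi_n\{|Gk-\bar\Pi_nk|>n^{\delta-1/2}\}=O(n^{-p})\quad\text{for all }\delta,p>0. \tag{3.1}$$
*Let $c_{ijl}$ be the third moments of $\Sigma_n^{-1/2}(h-\bar\Pi_nh)$ under $\bar\Pi_n$. Then, for every $\delta>0$, the law of $T=\sqrt n\,\Sigma_n^{-1/2}(Gh-\bar\Pi_nh)$ under $\Pi_n$ is within $O(\varepsilon_nn^{-1/2}+n^{\delta-1})$ in total variation of the signed measure with density*
$$\{1+n^{-1/2}H(t)\}\prod_i\varphi(t_i),\qquad H(t)=\tfrac13\sum_{i,j,l}c_{ijl}t_it_jt_l-\sum_{i,j}c_{iij}t_j. \tag{3.2}$$

PROOF. After an affine change of $h$, bounded and with bounded inverse, we may assume $\bar\Pi_nh=0$ and $\Sigma_n=I$. Repeated indices are summed, and $Z$ is now $q$-dimensional.

Fix a small $\delta>0$ and put $\eta=n^{\delta-1/2}$. Let $\chi=\chi_0((Gk-\bar\Pi_nk)/\eta)$, where $0\le\chi_0\le1$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two. Write $\tilde Eg=\Pi_n(\chi g)$. Bounds on functionals of $G$ are understood on the support of $\chi$. There, with $\Sigma=\mathrm{Cov}_G(h)$,
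$$|T|\le2n^\delta,\qquad \Sigma=I+O(\eta),\qquad \partial_iT_j=\sqrt n\,\Sigma_{ij},\qquad \partial_i\Sigma_{jl}=c_{ijl}+O(\eta).$$

By (3.1), the moment bound and the Cauchy–Schwarz inequality, $\Pi_n(1-\chi)$ and $\Pi_n|\partial\chi|$ are smaller than every power of $1/n$. Applying the definition of $\varepsilon_n$ to $\chi g$ gives
$$|\tilde E[n^{-1/2}\partial_ig-T_ig]|\le\zeta_n\sup|g|,\qquad \zeta_n=C(\varepsilon_nn^{-1/2}+n^{-1}). \tag{3.3}$$

Let $\psi\in C_c^\infty(\Re^q)$ with $|\psi|\le1$. There is a smooth vector field $f$, bounded by a constant depending only on $q$, such that
$$\operatorname{div}f(t)-t\cdot f(t)=\psi(t)-E\psi(Z).$$
Indeed, as in Götze (1991), take $f(t)=-\int_0^\infty\nabla_tE\psi(e^{-s}t+\sqrt{1-e^{-2s}}Z)\,ds$. The integrand is bounded by $Ce^{-s}(1-e^{-2s})^{-1/2}$.

Let $R$ be a smooth function of $Gk$. Apply (3.3) to $g=R\,(\Sigma^{-1}f(T))_i$ and sum over $i$. Since $\partial_i(\Sigma^{-1})_{ij}=-c_{iij}+O(\eta)$, we obtain
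$$\begin{aligned}&\tilde E\big[R\{\operatorname{div}f(T)-T\cdot\Sigma^{-1}f(T)-n^{-1/2}c_{iij}f_j(T)\}\big]\\&\qquad=O\big((\zeta_n+\eta^2)\sup|R|+n^{-1/2}\sup|\partial R|\big).\end{aligned} \tag{3.4}$$

First use
$$R_{ij}=\Sigma_{ij}-\delta_{ij}-n^{-1/2}c_{ijl}T_l=G(h_ih_j-\delta_{ij}-c_{ijl}h_l)-Gh_i\,Gh_j .$$
Both $R_{ij}$ and $\partial R_{ij}$ are $O(\eta)$. The term linear in $G$ has $\Pi_n$-mean zero, so $\tilde ER_{ij}=O(\eta^2)$. Replacing $\Sigma^{-1}$ by $I$ in (3.4) costs $O(n^\delta\eta^2)$. Therefore, uniformly in $\psi$,
$$\tilde E[R_{ij}\psi(T)]=O(n^{3\delta-1}). \tag{3.5}$$

Next use $R=1$, together with $(\Sigma^{-1})_{ij}=\delta_{ij}-n^{-1/2}c_{ijl}T_l-R_{ij}+O(\eta^2)$. Applying (3.5) to a smooth truncation of $t_if_j(t)$ shows that $\tilde E[R_{ij}T_if_j(T)]=O(n^{4\delta-1})$. As $\partial H/\partial t_j=c_{ijl}t_it_l-c_{iij}$, equation (3.4) becomes
$$\tilde E\psi(T)-E\psi(Z)=-n^{-1/2}\tilde E[(\nabla H\cdot f)(T)]+O(\zeta_n+n^{4\delta-1}). \tag{3.6}$$

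In particular, the left side is $O(n^{2\delta-1/2})$ uniformly in $\psi$. Apply this bound to $\nabla H\cdot f$, truncated smoothly between the radii $2n^\delta$ and $3n^\delta$. It shows that $T$ may be replaced by $Z$ on the right of (3.6), at a cost of $O(n^{4\delta-1})$. Finally, Gaussian integration by parts gives
$$-E[(\nabla H\cdot f)(Z)]=E[H(Z)\psi(Z)].$$
Take the supremum over $\psi$. Since $\delta$ was arbitrary, the lemma follows. □

THEOREM 3.1. *Suppose that $E|h(X_1)|^p<\infty$ for every $p$, and that*
$$E|P_nh-F_nh|=O(1/n). \tag{3.7}$$
*Then, almost surely on the event that $\mathrm{Cov}_F(h)$ is nonsingular,*
$$\big\|\mathcal L(Fh\mid X_1,\dots,X_n)-\mathcal L(G_nh\mid X_1,\dots,X_n)\big\|_{TV}=o(n^{-1/2}).$$
*Both laws, standardized as in Lemma 3.2 with $\bar\Pi_n=P_n$, have the expansion* (3.2) *with error $o(n^{-1/2})$.*

PROOF. The posterior and $\mathcal D(nP_n)$ have the same mean distribution $P_n$, so they lead to the same density (3.2). It suffices to verify the hypotheses of Lemma 3.2 for both, with $\varepsilon_n\to0$. By martingale convergence, $P_n|h|^p$ is almost surely bounded for each $p$, and $\Sigma_n\to\mathrm{Cov}_F(h)$.

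For $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$E|Fk-P_nk|^p\le2^pE|Fk-F_nk|^p=O(n^{-p/2}).$$
In the Pólya urn for $\mathcal D(nP_n)$, the predictive means of $k$ form a martingale with limit $G_nk$. Its $r$th increment has conditional $L^p$ norm at most $2(P_n|k|^p)^{1/p}/(n+r)$. Burkholder's inequality gives
$$E_n|G_nk-P_nk|^p\le C_pn^{-p/2}P_n|k|^p. \tag{3.8}$$
Markov's inequality and the Borel–Cantelli lemma now yield (3.1) almost surely for both laws.

For $\mathcal D(nP_n)$ we have $\varepsilon_n=0$. For the posterior, put
$$D_n=n(P_nh-F_nh)=E_n\sum_{i\le n}(Fh-h(X_i)).$$
This is a martingale, a fact also used by Berti *et al.* (2009). Lemma 3.1, applied to the future observations, gives
$$\varepsilon_n\le\sup_{j\ge n}E_n|D_j-D_n|.$$

By (3.7) and Krickeberg's decomposition, each coordinate of $D_n$ is a difference of nonnegative martingales. Let $M_n$ be one of these, and put $w_m=\sup_{i,j\ge m}|M_i-M_j|$. For $j\ge n\ge m$, on the event $\{M_n\le b\}$,
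$$E_n|M_j-M_n|=2E_n(M_n-M_j)^+\le2E_n\min(b,w_m).$$
As $n\to\infty$, the right side tends almost surely to $2\min(b,w_m)$. Since $M_n$ converges almost surely, it is bounded along almost every path and $w_m\to0$. Hence $\varepsilon_n\to0$ almost surely. □

*Remark* 3.1. Both classical bootstraps give $Fh$ the mean $F_nh$. So (3.7) is necessary for either of them to approximate the posterior of $Fh$ with expected Wasserstein error $O(1/n)$. Whenever one of them has this accuracy, the predictive Dirichlet process is second order correct, under the moment and nondegeneracy conditions of the theorem. The total variation bound also passes to every measurable function of $Fh$.

Lemma 3.2 concerns a fixed sequence of laws, so it can also be used when the data are not drawn from the prior.

THEOREM 3.2. *Let $F$ have density $p_W=e^W/\int_0^1e^W$, where $W$ is a centred Gaussian process on $[0,1]$ with continuous paths. Suppose that its reproducing kernel Hilbert space $\mathbb H$ contains the constants and the coordinates of $k$, and that $1,h_1,\dots,h_q$ are linearly independent on $[0,1]$. Then the conclusions of Theorem 3.1 hold along every data sequence for which $E_n\int|p_W-p_0|\to0$, where $p_0$ is some almost everywhere positive density.*

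PROOF. The function $h$ is continuous on $[0,1]$, and $\Sigma_n$ tends to its covariance under $p_0$, which is nonsingular. By (3.8) and Lemma 3.1, only the posterior needs attention.

For $a\in\mathbb H$, let $Wa$ be the Gaussian linear functional with $E[W(x)\,Wa]=a(x)$. Let $\partial_a$ denote differentiation along $W+ta$. The Cameron–Martin formula gives
$$E_n[\partial_ag+n(F_na-Fa)g]=E_n[g\,Wa].$$
Combining this with the case $g=1$, we find
$$E_n[\partial_ag-n(Fa-P_na)g]=E_n[g\,(Wa-E_nWa)]. \tag{3.9}$$

Multiplying a finite-dimensional Gaussian law by a log-concave function, and normalizing, does not increase the absolute central moments of order $p\ge1$ of linear functionals (Brascamp and Lieb (1976), Theorem 5.1). The likelihood is log-concave in $W$ and bounded by $e^{2n\|W\|_\infty}$. Passing to the limit in an orthonormal series for $W$, we obtain for every sample
$$E_n|Wa-E_nWa|^p\le C_p\|a\|_{\mathbb H}^p. \tag{3.10}$$

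Let $a$ be a coordinate of $k$ and let $p$ be even. Take $g=(Fa-P_na)^{p-1}$ in (3.9). By Hölder's inequality, the posterior $L^p$ norm $z$ of $Fa-P_na$ satisfies $nz^2\le C(1+z)$. This proves (3.1).

Subtract constants so that each $h_i$ is orthogonal to $1$ in $\mathbb H$. By (3.9), $\varepsilon_n^2$ is at most the largest posterior variance of the $Wh_i$.

Every subsequence has a further subsequence along which $E_n|p_W(x)-p_0(x)|\to0$ on a set $S$ of full measure where $p_0>0$. For $x,x'\in S$, the difference $W(x)-W(x')$ then converges in posterior probability to a constant. By (3.10) with $p=4$, its posterior variance tends to zero.

The elements of $\mathbb H$ representing these differences span a dense subspace of the orthogonal complement of $1$, because a continuous function which is constant on $S$ is constant. By (3.10) with $p=2$, the posterior variance of each $Wh_i$ tends to zero as well. Thus $\varepsilon_n\to0$, and Lemma 3.2 applies. □

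## 4. Illustrations

*Example* 4.1. We show that the constant in Theorem 2.2 is sharp. Let the prior be $\mathcal D(F_0)$, with $F_0$ uniform on $[0,1]$, and let $\theta$ be the mean. Here $P_n=(F_0+nF_n)/(n+1)$. With $b=(1/2-\theta)/\sigma$, Theorem 3.1 gives almost surely
$$\mu_n(-\infty,t]=\Phi(t)-n^{-1/2}\{b+\gamma(t^2-1)/3\}\varphi(t)+o(n^{-1/2}).$$
Almost every $F$ is nonlattice. For a nonlattice distribution with finite third moment, Singh (1981) proved that, almost surely,
$$\mu_n^E(-\infty,t]=\Phi(t)-n^{-1/2}\gamma(t^2-1)\varphi(t)/6+o(n^{-1/2}).$$
Both expansions are uniform in $t$. Since $\max_tt^2\varphi(t)=2/(e\sqrt{2\pi})$,
$$\lim_n\sqrt n\,d(\mu_n,\mu_n^E)\le\frac{|\gamma|}{3e\sqrt{2\pi}}+\frac{|b-\gamma/6|}{\sqrt{2\pi}} .$$

Let $V$ be a bounded standardized variable with skewness $\gamma\ne0$. For small $\epsilon$, the law of $1/2+\epsilon(V-\gamma/6)$ is supported in $[0,1]$ and has $b=\gamma/6$. Every weak neighbourhood of this law has positive prior probability. So no larger constant is possible.

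*Example* 4.2. The null set in Remark 2.2 can contain all the absolutely continuous skewed distributions on $[0,1]$.

Let $\lambda_j$ be the law of the weights $(N_i+1/j)/(j+1)$, $1\le i\le j$, where $(N_i)$ is multinomial with $j$ trials and equal probabilities. Define a prior as follows. With probability $\pi_j>0$, give $F$ exactly $j$ independent uniform atoms, with weights drawn independently from the law proportional to $\lambda_j(dw)/\prod_iw_i$. Let $p_n>0$ be the probability of no ties in $n$ observations when $j=n$. Choose the $\pi_j$ to decrease so fast that
$$\sum_{j>n}\pi_j\le\pi_np_n/n\quad\text{for all }n.$$

Given $n$ distinct observations, the posterior probability of $j=n$ is at least $1-1/n$. Conditionally on $j=n$, the likelihood cancels $\prod_iw_i$, so the weights have law $\lambda_n$. For the mean, $\mu_n$ is therefore within $1/n$ in total variation of the law of $nT^*/(n+1)$. By Singh's expansion, $d(\mu_n,\mu_n^E)=o(n^{-1/2})$ almost surely under every density on $[0,1]$. This prior is concentrated on finitely supported distributions, in agreement with Theorem 2.2.

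*Example* 4.3. Many priors satisfy (3.7). For a mixture of Dirichlet processes $\mathcal D(wF_0)$ with random $w$ and $F_0$, conjugacy gives $D_n=E_n[w(F_0h-Fh)]$. So (3.7) holds for every bounded $h$ if $Ew<\infty$.

For a second class, let $h$ be bounded and let $G$ have an arbitrary prior. Let $\lambda\in\Re^q$ be independent of $G$, with a positive $C^1$ density $\pi$ such that $\int|\nabla\pi|<\infty$, and set
$$F(dx)\propto e^{\lambda\cdot h(x)}G(dx).$$
Integration by parts in $\lambda$ gives $D_n=E_n[\nabla\log\pi(\lambda)]$, so $E|D_n|\le\int|\nabla\pi|$. Thus every prior satisfies (3.7) after an arbitrarily small random tilt.

Finally, Theorem 3.2 applies to Brownian motion started at an independent centred normal value, with any Lipschitz $h$ satisfying the linear independence condition. Conditions for posterior consistency under this prior are given by van der Vaart and van Zanten (2008).
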